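# RECOGNIZING LEGAL STATES OF n×n CHECKERS IS PSPACE-COMPLETE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Integer linear programs (ILPs) have been used to synthesize low-value board states for actor-critic networks, with side constraints that keep the generated board valid. We show how far such constraints can go. For Checkers on an $n\times n$ board, with compulsory captures and no move-limit draw rule, we prove that it is **PSPACE-complete** to decide whether a position can arise from the opening position. Consequently, no polynomial-size ILP describes the legal positions unless **PSPACE ⊆ NP/poly**. Moreover, the Minimum Value State problem over legal positions is **PSPACE-complete** even for a linear value head.

***Index Terms***— Minimum Value State, Integer Linear Programming, Checkers, Retrograde Analysis

## 1. INTRODUCTION

A reinforcement learning agent can be trained on states that its own critic rates poorly. Velasquez et al. [1] call the search for such a state the Minimum Value State (MVS) problem. They prove it **NP-hard** and generate Go and Checkers boards with an ILP. They prefer ILPs to gradient methods because the rules defining a valid board can be written as linear constraints. For Checkers, their constraints bound the number of pieces, allow one piece per square, and keep uncrowned pieces off the last rank.

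Each of these conditions is necessary for a board to occur in play, and [1] notes that the list is not exhaustive. We ask whether it can be completed, so that the feasible boards are exactly those that occur in some game. We show that, under a standard complexity assumption, it cannot be completed in polynomial size as the board grows.

This paper makes three contributions. First, we prove that recognizing legal Checkers positions is **PSPACE-complete**. Second, as part of that proof, we show how two cooperating players can assemble a prescribed pattern of pieces from the crowded opening position, although captures are compulsory. Third, we derive the consequences for ILPs and for MVS. The results are asymptotic in the board size and assume that no rule limits the length of a game.

### 1.1. Related Work

Fraenkel et al. [2] proved that deciding the winner of an arbitrary $n\times n$ Checkers position is **PSPACE-hard**, and we use their opening position. Robson [3] proved **EXPTIME**-completeness. Bosboom et al. [4] proved **NP**-completeness of cooperative variants in which play is polynomially bounded. These results concern play *from* a given position. To our knowledge, the complexity of reaching a position from the opening has not been determined before.

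The closest work is by Brunner et al. [5], who proved that legality is **PSPACE-complete** for Chess. We borrow their plan of building a position whose history must solve a reconfiguration puzzle. Their gadgets use checks and several piece types. Ours use only the obligation to capture, and that obligation is also the main obstacle to assembling them. The puzzle we reduce from, and the idea of simulating it by sliding tokens, are due to Hearn and Demaine [6, 7].

## 2. THE COMPLEXITY OF RECOGNIZING LEGAL STATES

Let $n$ be even. We turn the board by 45°, so that its dark squares are the points $(x,y)\in\mathbb Z^2$ with $0\le x+y\le n-1$ and $0\le x-y\le n-1$. The *rank* of a square is $x+y$. *Rows* have constant $y$ and *columns* have constant $x$. Black men move north or east, White men move south or west, and kings move in all four directions.

A move is either a *step* to an adjacent empty square or a *capture*. A capture is a sequence of jumps by one piece, continued until that piece has no further jump. Each jump passes over an adjacent enemy piece, which is removed, and lands on the empty square behind it. A player who can capture must do so, but may choose among the available captures. A man reaching the far rank becomes a king, which ends the move. In the opening position, Black men fill the ranks up to $n/2-2$, White men fill the ranks from $n/2+1$, and Black is to move.

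**Definition 2.1** (Constraint Logic)**.** We are given a planar cubic graph $G$, a feasible orientation, and an edge $e$. Each vertex is an AND or an OR. An AND has one blue and two red incident edges, and needs either its blue edge or both red edges to point inward. An OR needs at least one inward edge. Every OR is *protected*: two specified edges never both point inward in a reachable orientation. The problem is to decide whether $e$ can eventually be reversed by reversing one edge at a time while staying feasible.

This problem is **PSPACE-complete** [6], [7, Ch. 5].

**Definition 2.2** (Legal State)**.** Given an $n\times n$ position, decide whether some sequence of legal moves leads to it from the opening position.

**Theorem 2.3.** *Legal State is **PSPACE-complete**, whether or not the player to move is specified.*

*Proof.* A game can be guessed move by move in polynomial space, so membership follows from Savitch's theorem [8]. For hardness, take a Constraint Logic instance in which $e=uv$ initially points to $u$.

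Draw $G$ with axis-parallel edges on a polynomial-size grid, with $e$ on the outer face [9]. Scale up the drawing, and replace its vertices and bends by the pictures in Figure 1. Each edge becomes a *corridor* of squares marked `o`. Straight parts of corridors are lined with Black men on their south or west side.

At each vertex, route the blue edge, or the edge outside the protected pair, to the west port. The other two ports are interchangeable, so either cyclic order can be realized. Route $e$ from $u$ to the exit instead of to $v$. The unused corridor squares in the picture of $v$ form the *stub*. Add one shuttle.

```
      AND                 OR                exit
. . . b o . . .     . . b o . . . .     . W . . . . .
. . . b o . . .     . . . + b . . .     . W . . b . .
. . b . + b . .     . . b * . b . .       D E * + o o
. . + * * + o o     . . + * * + o o       . b * . b b
. . . + b . b b     . . . + b . b b       . b * . . .
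o o o o x b . .     o o o o x b . .       . . + b . .
b b b b . . . .     b b b b . . . .       . . . . . .
. . . . b . . .     . . . . b . . .

  shuttle                   bends
. . . . . .     b o . .     . . b K .     . . b . . .
b o o x b .     b o . .     . . x . K     b . x . . .
. b b . . .     b o o o     o o o x b     . b o o o o
. . . b . .     . b b b     b b o . .     . b o K b b
                            . b o . .     . b o . . .
                                          . b o x b .
                                          . b o . . .
```

**Fig. 1**: The gadgets, with north at the top. The symbols `.`, `+`, `D` are White men, and `b`, `x` are Black men. The symbols `W` and `K` are White and Black kings. Squares `o` form Black tracks, and squares `*`, `E` form White tracks. The fourth bend is the reflection of the third in the line $x=y$, which preserves the directions in which men move.

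Use local coordinates in which $D=(0,0)$ and $E=(1,0)$. The layout fits in a *box* $[0,L]\times[-L,L]$ with $L$ polynomial. Its parts stay ten squares from each other except where they join, and ten squares from the border of the box except at the exit. Let $n=cL^8$ for a large even constant $c$. Put the local origin in column $\lfloor 3n/4\rfloor$ of the board, so that the last rank is $x+y=5L$ in local coordinates. Within the board, define

$$U=\{x\ge0,\ y\ge-L\}\cup\{x\ge-1,\ y\ge1\},$$
$$F=\{0\le x\le L,\ y>L\}\cup\{x=0,\ y\ge1\}.$$

Fill $F$ with White kings and every other unassigned square of $U$ with White men. Leave the rest of the board empty. The set $U$ is closed under steps north and east, and each of its squares that borders the empty region holds a White man.

A *track* is a connected set of `o` squares, or of `*` and `E` squares. Pieces off the tracks are *static*. In an *arrangement*, each track is filled with kings of its color except for one empty square, its *hole*. The stub is the exception and has no hole. Distinct tracks are not adjacent, so all four neighbors of a hole are occupied.

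Call a static piece *pinned* if, were its square vacated, a static piece of the same color could jump onto that square over a static enemy piece. Inspecting the two nearest squares in each direction from each track square outside the stub gives three properties.

* **(P1)** Apart from $D$, every static piece that could have stepped to its square from such a track square is pinned. These pieces are the `+`, the `x`, and the `K` beside a track. Each `+` is pinned by a White man two squares north or east of it. Each `x` is pinned by a `b` two squares south or west of it, or by a `K`. The `K` beside a track is pinned by an `x`.
* **(P2)** A jump can land on a hole only at a *contact*, where the end of a corridor, a `+`, and a White track square lie in a line. That jump is Black's. It is available exactly when the White track square is empty and the end of the corridor is occupied.
* **(P3)** No Black piece is directly north or east of a White track square.

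No jump lands outside $U$ either, since no Black king is near its border.

We call the hole of a White track a *token*, and say that it *claims* the corridors with which its square has a contact. An AND token claims either the blue edge or both red edges. An OR token claims one edge, and its middle square claims the edge outside the protected pair. The exit token claims $e$ at $(2,0)$ and nothing elsewhere.

An arrangement is *calm* if every claimed corridor has its hole at the claiming end. By (P2), White never has a capture in an arrangement, and Black has none exactly when the arrangement is calm.

Let $Q$ be a calm arrangement representing the initial orientation. In $Q$, each corridor has its hole at the head of its edge, each vertex token claims only inward edges, and the exit token is at $(2,-2)$. We show that, for either player to move, $Q$ is legal if and only if $e$ can be reversed.

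($\implies$) Suppose that a legal move produces an arrangement whose exit token is not at $E$. Let the moving piece finish at $p$, traveling in direction $d$. Then $p-d$ is now empty. It cannot lie outside $U$, because then a White man would have moved north or east. Hence $p-d$ is a hole and $p-2d$ is occupied, so the move was a step. If the piece were static, it would be pinned by (P1), so its owner would have had a capture and the step would have been illegal. The move was therefore a king's step within a track, and the preceding position was also an arrangement.

Now follow a game backward from $Q$. The opening position is not an arrangement, so we pass through arrangements until we first meet one with the exit token at $E$. From there to $Q$, the game consists of steps within tracks, and the first of them brings the exit token to $(2,0)$. Each White move in this part ends in $Q$ or is followed by a Black step, so it produces a calm arrangement. Thus no corridor is ever claimed from both ends, and the stub is never claimed.

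Replay these token moves backward, starting from the initial orientation. Whenever a vertex token claims an outward edge, reverse that edge. This is feasible because the token at the other endpoint does not claim the edge, and its own claims satisfy that endpoint. When the exit token first reaches $(2,0)$, the token of $u$ does not claim $e$. Hence $e$ can be reversed.

($\Longleftarrow$) Take a sequence of reversals ending with the first reversal of $e$. We follow it from $Q$ through calm arrangements. Before an edge $f$ is turned away from a vertex whose token claims it, move that token one square so that it claims only other inward edges. This is possible at an AND by feasibility, and at an OR by feasibility and protection. Then slide the hole of $f$ to the other end of its corridor. At the last reversal the hole of $e$ reaches the exit, and the exit token can move to $E$. Call the result $P$.

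Define the *parity* of a position as the sum of the ranks of its pieces, plus one if White is to move, modulo 2. Steps preserve parity. By Lemma 3.1 below, the players can reach $P$, up to the hole of the shuttle, with the parity of $Q$. They then play the above steps in reverse. Black waits by moving in the shuttle. White first brings the exit token to $(2,-1)$, and afterward waits by moving it between $(2,-1)$ and $(2,-2)$.

This reaches $Q$ up to the two waiting holes and the player to move. Further waiting moves cycle through the four of these eight possibilities that have the parity of $Q$. Hence $Q$ is legal. □

## 3. METHODOLOGY

It remains to assemble an arrangement from the opening position.

**Lemma 3.1.** *Let $P$ be a calm arrangement whose exit token is at $E$. For each parity, some legal position of that parity agrees with $P$ except possibly on the shuttle.*

The proof occupies this section. We list only the purposeful moves. Between two such moves by one player, the other makes a *waiting move*. A step is legal whenever its player has no capture. Two men can jump one another only if they are *facing*, meaning that the White man is directly north or east of the Black man.

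To *dispose of* a piece in open space, an enemy king stands two squares ahead of it. The piece steps forward, and the king jumps it.

**Handling the Opening:** Here we use board coordinates.

**Lemma 3.2.** *Let $n$ be large. Let $S_w$ be a set of squares with $y\ge6$ and rank at least $3n/4$ that is closed under steps north. Let $S_b$ be a set of squares of rank $0$ with $y\le-6$. The players can reach a position consisting of White men on $S_w$, Black men on $S_b$, two White kings near $(0,0)$, and two Black kings near $(n-1,0)$.*

*Proof.* Write $[h]_y$ for the square of row $y$ with rank $n/2-2+h$, and call $h$ its height. Initially Black fills the heights $h\le0$ and White fills the heights $h\ge3$.

Until there are kings, Black waits by advancing the men of the rows $10\le y\le n/8$ one square east each, front man first. White waits symmetrically in the rows $-n/8\le y\le-10$. This creates no facing pair. It supplies $\Omega(n^2)$ waiting moves, of which we use $O(n)$.

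*Opening a strip.* Black plays $[0]_{-6}\to[1]_{-6}$. We then treat the rows $y=-5,\dots,5$ in order. In row $y$, Black first plays $[0]\to[1]$. In round $d=0,1,\dots$, the men on $[-1-d]$ and $[3+d]$ walk to $[-1]$ and $[3]$, moving alternately. Then:

1. Black steps $[1]\to[2]$, and White jumps from $[3]$ to $[1]$.
2. Black waits, White steps $[1]\to[0]$, and Black jumps from $[-1]$ to $[1]$.

The squares $[0]_{y-1}$ and $[2]_{y+1}$ are empty. Hence each jump ends its move, and facing pairs occur only immediately before these jumps. Each round uses $O(1)$ waiting moves. We stop when one side has no man for the next round. The row then holds a Black man on $[1]$ and at most 11 other men. These are Black men at the west end if $y<0$, and White men at the east end if $y\ge0$.

*Crowning.* Leave the man on $[1]_5$ where he is. The other Black men in the strip $|y|\le5$, and the man on $[1]_{-6}$, walk to row $4$. The White men in the strip walk to row $-4$. Each travels $O(1)$ squares, so no enemies meet. Two men of each color follow their row to its end and are crowned.

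From now on, one king of each side supplies waiting moves. White's moves between $(0,0)$ and $(1,0)$, and Black's between $(n-1,0)$ and $(n-2,0)$. The other king of each side, its *hunter*, rests nearby when not needed. The hunters dispose of the remaining men in rows $\pm4$.

*Clearing.* We treat $y=5,6,\dots$ in order. When we reach $y$, rows $-5,\dots,y-1$ have no men outside $S_w$, and row $y$ has no White men outside $S_w$. All Black men have height at most $1$.

The White men of row $y+1$ outside $S_w$ walk straight south into the strip and are disposed of there. Their columns are clear because $S_w$ is closed northward. The man on $[3]_{y+1}$ goes last. Only he can come to face a Black man, namely one on $[1]_y$. In that case the Black man jumps him and stops on $[3]_y$.

Next, White's hunter stands on $[5]_y$. The Black men of row $y$ walk one at a time to $[4]_y$, front man first, and are jumped. The hunter lands on $[3]_y$, where it has no enemy neighbor, and walks back.

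This clears the north side. The south side is cleared in the same way under the symmetry $(x,y)\mapsto(n-1-x,-y)$, which exchanges the colors. □

**Handling Compulsory Captures:** While the box is unfinished, Black will have captures that he must not play. We give him harmless alternatives by means of a *fuse*. Take consecutive squares $f_0,\dots,f_{2T+1}$ of an empty row, from west to east. First put Black men on $f_0$ and on $f_1,f_3,\dots,f_{2T-1}$. Then bring White men from the north to $f_2,f_4,\dots,f_{2T}$, in this order. Neither side has a capture until the last White man arrives and lights the fuse.

Black can now jump from $f_{2T-1}$ to $f_{2T+1}$, on a later turn from $f_{2T-3}$ to $f_{2T-1}$, and so on. Each jump is a complete move. White never has a capture in the fuse, because the two squares west of each remaining White man are occupied. Black can therefore ignore all other captures on $T$ turns.

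**Handling the Supplies:** We return to local coordinates. Apply Lemma 3.2, keeping the following men:

* the White men of $U$ with $x>L$, and those with $x=-1$ and $y>L+3$;
* at the top of each column $0\le x\le L$, as many White men as will descend that column below;
* as many further men on the two last ranks as are needed for the fuse, the launch squares and the depot.

At most $2L+3$ men descend any column, so they all start above row $L+3$.

Number the Black pieces of $P$ by rows from south to north, and within a row from east to west. If the $j$th belongs on $(x_j,y_j)$, its *launch square* is $(X_j,y_j)$, where $X_j\in\{-4j,-4j-1\}$ has the parity of $x_j$. The *depot* is a line of White kings in row $L+3$, extending west from $x=-2$. We will need $O(L^4)$ kings there, and $T=O(L^8)$.

For large $c$, there is room to put all of this in place without enemies becoming adjacent outside the fuse. In board coordinates, use the following routes.

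1. White men from columns between $n/2$ and $0.6n$ go south to row $-2$, are crowned at its west end, and walk to the depot.
2. Black men go north to row $2$ and follow it east, to be crowned at its end if necessary. They then go north along the columns of their launch or fuse squares. The fuse lies in row $\lfloor n/8\rfloor$ between columns $0.6n$ and $0.7n$.
3. The White men of the fuse descend their own columns from the last rank.

**Handling the Box:** We build the box as it is in $P$, with two changes. The squares $(0,y)$ with $y\ge0$ stay empty, and $E$ receives a White man. Since $P$ is calm, neither side has a capture in this finished box.

Light the fuse. Black now plays a fuse capture on every turn on which no other capture is prescribed. White delivers each piece straight down the column of its destination. Men come from the top of that column, and kings come from the depot along row $L+2$. We build the rows from south to north. In row $y$, we first deliver the Black pieces from east to west, and then the White pieces from west to east.

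A Black piece travels east from its launch square by jumping White kings that are sacrificed for this purpose. Call a square of row $y$ *safe* if the piece, standing there, could neither be captured from the south nor capture southward. Its launch square is safe. Its destination is safe by (P3) and because the finished box has no captures.

From a safe square, the piece jumps to the nearest safe square at a positive even distance to the east. White puts kings on the squares to be jumped, placing the one next to the Black piece last. Black immediately jumps them all, and safety ensures that the move ends there.

We must check that White never has a capture on his own turn. Consider first a sacrificial king on $(x+1,y)$ that is not placed last, so that $(x,y)$ is unsafe. Its only possible capture is southward, over a Black piece on $(x+1,y-1)$ onto a hole on $(x+1,y-2)$. In that case $(x,y-1)$ is not a White king, by (P3). Also $(x,y-2)$ is occupied, since it neighbors a hole. This makes $(x,y)$ safe, a contradiction.

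White pieces above row $y$ never touch a Black piece. For the White pieces already in their final places, consider each Black piece that one of them might capture.

* If it lies below row $y-1$, all its neighbors are as in the finished box.
* If it lies in row $y-1$, the only capture not already excluded by the finished box is by a king to its south. This is excluded by (P3).
* If it lies in row $y$, safety excludes a capture from the south, and (P3) excludes one from the west. By the time a White piece stands to its east, the square to its west is as in the finished box.

All the prescribed moves are therefore legal. There are $O(L^2)$ Black pieces, each jumping $O(L^2)$ kings, and each White delivery takes $O(L^4)$ steps. A fuse with $T=O(L^8)$ thus outlasts the construction. White then waits until it has burned out.

**Handling the Seal:** The box is now free of captures, and Black can wait in the shuttle. White's hunter disposes of the Black men of the fuse and of the two outside Black kings. The last of these kings can be captured on a rank of either parity. All later moves are steps, so this choice gives the final position whichever parity we want.

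The $L+3$ men left in column $0$ descend and step west onto $(-1,1),\dots,(-1,L+3)$. We chose the size of the depot so that exactly $|F|$ White kings now remain outside the box, counting the hunter and the waiting king. They enter through $(-1,0)$ and $D$ and fill the connected set $F$, farthest square first. None of them touches a Black piece on the way. Finally, the man on $E$ steps west to $D$. The result is $P$, up to the hole of the shuttle. This proves Lemma 3.1. □

## 4. CONSEQUENCES FOR STATE SYNTHESIS

As in [1], encode a board by a binary tensor $s$ with one channel for each kind of piece.

**Corollary 4.1.** *Suppose that for every even $n$ there is a mixed-integer linear program of polynomial encoding length whose feasible set projects exactly onto the tensors of legal positions. Then **PSPACE ⊆ NP/poly**, and the polynomial hierarchy collapses. If these programs can be constructed in polynomial time, then **NP = PSPACE**.*

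*Proof.* Fixing $s$ reduces Legal State to mixed-integer feasibility, which is in **NP** [10]. The program for size $n$ serves as advice, or is computed in the uniform case. Theorem 2.3 gives the statements about **PSPACE**. The collapse follows because **coNP ⊆ NP/poly** collapses the hierarchy to its third level [11]. □

**Corollary 4.2.** *Given a ReLU value network with rational weights on $n\times n$ boards and a rational threshold, it is **PSPACE-complete** to decide whether some legal position has value at most the threshold. This holds even for a linear value head with weights $\pm1$.*

*Proof.* For membership, enumerate all positions and test each in polynomial space. For hardness, let $q$ be the tensor of a given position and take

$$v(s)=\sum_{i:\,q_i=0}s_i+\sum_{i:\,q_i=1}(1-s_i).$$

Its minimum over legal positions is $0$ exactly when $q$ is legal. □

## 5. CONCLUSION

We have shown that recognizing legal $n\times n$ Checkers positions is **PSPACE-complete**. Unless the polynomial hierarchy collapses, every polynomial-size family of ILPs for state synthesis must therefore admit some boards that never occur in play or exclude some that do.

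The absence of a move limit is necessary for this conclusion. If a draw is declared after polynomially many moves without a capture or a move by a man, then games have polynomial length and legality is in **NP**. A draw by repetition changes nothing, since a shortest game to a position repeats no position. We leave open whether legality is **NP-hard** under a fixed move limit.

## 6. REFERENCES

[1] A. Velasquez, I. R. Alkhouri, B. Bissey, L. Barak, and G. K. Atia, "The minimum value state problem in actor-critic networks."

[2] A. S. Fraenkel, M. R. Garey, D. S. Johnson, T. Schaefer, and Y. Yesha, "The complexity of checkers on an N×N board," in *19th Annual Symposium on Foundations of Computer Science*, 1978.

[3] J. M. Robson, "N by N checkers is Exptime complete," *SIAM Journal on Computing*, vol. 13, 1984.

[4] J. Bosboom, S. Congero, E. D. Demaine, M. L. Demaine, and J. Lynch, "Losing at Checkers is hard," *arXiv:1806.05657*, 2018.

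[5] J. Brunner, E. D. Demaine, D. Hendrickson, and J. Wellman, "Complexity of retrograde and helpmate Chess problems: Even cooperative Chess is hard," *arXiv:2010.09271*, 2020.

[6] R. A. Hearn and E. D. Demaine, "PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation," *Theoretical Computer Science*, vol. 343, 2005.

[7] R. A. Hearn and E. D. Demaine, *Games, Puzzles, and Computation*, A K Peters, 2009.

[8] W. J. Savitch, "Relationships between nondeterministic and deterministic tape complexities," *Journal of Computer and System Sciences*, vol. 4, 1970.

[9] R. Tamassia, "On embedding a graph in the grid with the minimum number of bends," *SIAM Journal on Computing*, vol. 16, 1987.

[10] M. Conforti, G. Cornuéjols, and G. Zambelli, *Integer Programming*, Springer, 2014.

[11] C. K. Yap, "Some consequences of non-uniform conditions on uniform classes," *Theoretical Computer Science*, vol. 26, 1983.
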